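# FLAT TREES ALWAYS LOSE ON LARGE GRAPHS: ELEMENTARY PROOFS FOR AN MDL STRUCTURAL-ENTROPY OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Identifiable Hierarchy Depth* adds a unary up-addressing cost $U$ and a topology cost $C$ to structural entropy. For the resulting objective $L$ it proves an exact collapse condition and a boundary theorem: on sparse Erdős–Rényi graphs the flat tree is not optimal, even if $C$ is replaced by any cost charging $o(n\sqrt d)$ for a two-block level. Its proof of the boundary theorem imports the spin-glass asymptotics of minimum bisection. We prove both conclusions from the definitions. The collapse condition is one cancellation in a sum over nodes. For $L$ itself the boundary theorem needs no probability: on every simple graph with at least 750 edges, one large module beats the flat tree. For the other topology costs, a greedy pass over $G(n,d/n)$ finds a good two-block tree with high probability, for every fixed $d>0$, and Hölder's and Chebyshev's inequalities suffice to analyse it. None of these proofs uses the sharp bisection constant quoted in the original statement. An appendix derives that clause by a known replacement method, with the constant defined as a Gaussian ground-state energy.

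## 1 INTRODUCTION

Why does a description-length objective find modules in a graph that has none? Anonymous (2027), which we call the source paper, answers in two steps. Its Theorem 2 computes the change in $L$ when a tree node is collapsed. Its boundary theorem (Proposition 1) applies this formula to a minimum bisection of a random graph. The first step is elementary. The second rests on Dembo et al. (2017), whose proof interpolates between a sparse graph and the Sherrington–Kirkpatrick spin glass.

An optimal bisection is much more than the conclusion requires. Any tree that beats the flat one will do, and such trees are easy to write down. We contribute the following.

1. **Collapse from one sum** (Section 3, Theorem 1). The up-addressing cost is the sum of the cut weights of the nodes. A single cancellation then gives the collapse condition, its ablation and the refinement formula, for all weighted graphs.
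2. **The boundary without randomness** (Theorem 2). Put 90–95% of the volume into one module. On any simple graph with $m\ge190$ edges this saves $m/35-O(\log m)$ bits. The bound also applies to degree-matched null graphs, which the source paper treats only empirically.
3. **The boundary for other topology costs** (Theorem 3). Placing vertices greedily, two at a time, gives a two-block tree on $G(n,d/n)$ that saves at least $(1-o(1))\,nd/\sqrt{1+6d}$ bits before topology is charged. This holds with high probability for each fixed $d>0$, where the source paper assumes that $d$ is large.

The three proofs, in Appendix A, use no lemma of the source paper and no theorem about cuts. Appendix B covers the one remaining clause of the boundary theorem, the quoted bisection constant.

## 2 PRELIMINARIES

Let $G$ be an undirected graph on $n$ vertices with nonnegative weights $w_{uv}$, degrees $d_u$ and $\mathrm{vol}=\sum_u d_u>0$. An *encoding tree* $T$ is a rooted tree with the vertices of $G$ as its leaves. We identify a node $a$ with the set of leaves below it. It has size $s_a$, volume $V_a=\sum_{u\in a}d_u$, parent $\pi(a)$ and cut weight $g_a=\sum_{u\in a,\,v\notin a}w_{uv}$. For an internal node $a$, the edges between distinct children have total weight $E_{\rm int}(a)$, so

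$$2E_{\rm int}(a)=\sum_{c:\ \pi(c)=a}g_c-g_a. \tag{1}$$

In the *flat tree* $T_{\rm flat}$ every leaf is a child of the root. A partition $\{B_1,B_2\}$ of the vertices defines the *two-block tree* $T_2$, whose non-root internal nodes are $B_1$ and $B_2$. The partition is a *bisection* if the block sizes differ by at most one.

We write $\log$ for $\log_2$, and a logarithmic term with coefficient zero is zero. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$ with $d$ fixed.

## 3 THE OBJECTIVE AS A NODE SUM

**Definition 1 (The source paper's objective).** Let $\ell(x)=2\lfloor\log x\rfloor+1$ and

$$\mathrm{vol}\cdot H^T=\sum_{a\ne{\rm root}}g_a\log\frac{V_{\pi(a)}}{V_a},\qquad C(T)=\sum_{a\ne{\rm root}}\ell(s_a),$$

$$U(T)=\sum_{\text{directed }u\to v}w_{uv}\big(\mathrm{depth}(u)-\mathrm{depth}(\mathrm{lca}(u,v))\big).$$

Put $L_{\lambda,\mu}=\mathrm{vol}\cdot H^T+\lambda U+\mu C$. The objective is $L=L_{1,1}$ and its ablation is $L_{\rm noU}=L_{0,1}$. We write $K=L_{1,0}$ for the objective before topology is charged.

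A directed edge $u\to v$ climbs one level for each node that contains $u$ but not $v$. Hence $U(T)=\sum_{a\neq\rm root}g_a$, and

$$L_{\lambda,\mu}(T)=\sum_{a\ne{\rm root}}\Big[g_a\log\frac{V_{\pi(a)}}{V_a}+\lambda g_a+\mu\,\ell(s_a)\Big]. \tag{2}$$

The term of a node depends on the rest of the tree only through its parent's volume.

## 4 THEORY

**Theorem 1 (Collapse).** *Let $a$ be a non-root internal node of $T$ with parent $p$. Obtain $T'$ by deleting $a$ and attaching its children to $p$. For all real $\lambda,\mu$,*

$$L_{\lambda,\mu}(T')-L_{\lambda,\mu}(T)=2E_{\rm int}(a)\log\frac{V_p}{V_a}-\lambda g_a-\mu\,\ell(s_a). \tag{3}$$

*In particular, the collapse strictly lowers $L$ exactly when $2E_{\rm int}(a)\log(V_p/V_a)<g_a+\ell(s_a)$. For $L_{\rm noU}$ the threshold is $\ell(s_a)$.*

Appendix A proves all statements of this section. The cases $(\lambda,\mu)=(1,1)$ and $(0,1)$ are Theorem 2 of the source paper. The case $(0,0)$, read from $T'$ to $T$, is the refinement formula of its Theorem 1.

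**Corollary 1 (Two blocks).** *Let $V_i$ be the volume of $B_i$, let $E_i$ be the weight of edges between distinct vertices of $B_i$, and let $\mathrm{cut}$ be the weight between the blocks. Then*

$$K(T_2)-K(T_{\rm flat})=-2\sum_{i=1}^2E_i\log\frac{\mathrm{vol}}{V_i}+2\,\mathrm{cut}. \tag{4}$$

*For $L$, add $\ell(|B_1|)+\ell(|B_2|)=O(\log n)$. If $G$ is loopless with total edge weight $m$, put $S=E_1+E_2-\mathrm{cut}=m-2\,\mathrm{cut}$ and $D=E_1-E_2$. Then*

$$K(T_2)-K(T_{\rm flat})\le-2S+3|D|, \tag{5}$$

*and both sides equal $-2m+4\,\mathrm{cut}$ when $V_1=V_2$.*

The term in $D$ is needed because blocks of equal size can have unequal volumes.

### 4.1 THE BOUNDARY: ONE LARGE MODULE IS ENOUGH

**Theorem 2 (No large simple graph is flat).** *Every simple unweighted graph with $m\ge190$ edges has an encoding tree $T$, with one non-root internal node, such that*

$$L(T)\le L(T_{\rm flat})-\frac m{35}+\ell(\min\{n,2m\}).$$

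*In particular $\min_TL(T)<L(T_{\rm flat})$ whenever $m\ge750$, and hence w.h.p. on $G(n,d/n)$ for every fixed $d>0$.*

The reason is that $\log e>1$. Leaving a small fraction $r$ of the volume outside a module costs at most $r\cdot\mathrm{vol}$ bits of up-addressing, while it saves about $r\log e\cdot\mathrm{vol}$ bits of entropy. Cut fluctuations play no part, and even large complete graphs are not flat.

Since the bound depends only on $n$ and $m$, it holds for every simple degree-preserving resample of a graph. At $n=160$, the size of the source paper's main experiments, $m>525$ already suffices. The average degrees of 9 to 15 reported there exceed this threshold.

### 4.2 OTHER TOPOLOGY COSTS

The source paper also allows a replacement cost $C'$ that is constrained only on two-block levels. Such a cost may charge heavily for the tree of Theorem 2, so the full statement needs a two-block tree.

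**Theorem 3 (The boundary for any cheap two-block cost).** *Fix $d>0$ and $0<\theta<d/\sqrt{1+6d}$. W.h.p. $G\sim G(n,d/n)$ has a bisection with*

$$\mathrm{cut}<\frac m2-\frac{\theta n}4\qquad\text{and}\qquad K(T_2)<K(T_{\rm flat})-\theta n.$$

*On this event, $T_{\rm flat}$ does not minimize $\mathrm{vol}\cdot H^T+U+C'$ for any $C'$ such that $C'(T_2)-C'(T_{\rm flat})\le\theta n$ for all bisections.*

For $d\ge1$ one may take $\theta=\sqrt d/3$. The theorem therefore covers two-block costs as large as $n\sqrt d/3$, and so all costs of scale $o(n\sqrt d)$. Every minimizer then has at least one level of modules, which is the depth conclusion the source paper draws from the same strict inequality.

## 5 RELATED WORK

Structural entropy is due to Li and Pan (2016). Pan et al. (2021) express it through lowest common ancestors and use node collapse as an algorithmic step. The objective $L$, identities (3) and (4), and the boundary statement come from Anonymous (2027). The entropy cancellation in our proof of (3) is the one behind that paper's refinement formula; the node sum removes the separate treatment of $U$ and $C$.

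Bisections that beat $m/2$ by order $n\sqrt d$ are well known. Alon (1997) obtains them in large regular graphs, and Agdur et al. (2023) develop weight-balanced versions for modularity. Closest to Theorem 3 is the Swap algorithm of McDiarmid and Skerman (2020, Theorem 4.1), which improves a fixed bisection of $G(n,p)$ by exchanging pairs of vertices. Its longer analysis covers a much wider range of $p$. Our pass combines that pairing idea with the sequential majority rule used for maximum cut by Coppersmith et al. (2004), so that the cut surplus and the imbalance are both sums of independent terms. Bounding an absolute mean by second and fourth moments is classical (see Berger, 1997).

The sharp constant is due to Dembo et al. (2017), and Sen (2018) simplified and generalized their comparison. Appendix B follows that line, using Lindeberg replacement as in Chatterjee (2005); see also Carmona and Hu (2006).

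## 6 LIMITATIONS

(1) The original proof of the collapse condition was already short. The substantial simplification is in the boundary theorem. (2) We read "optimal depth at least 1" as saying that no minimizer is flat, which is what the source paper's proof addresses. Neither proof bounds the modal leaf depth used to report its experiments. (3) The greedy pass does not attain the sharp constant. Appendix B recovers every $c<\mathrm P^*/2$ with a degree threshold depending on $c$. This is also what the estimate cited in the source paper gives, although its statement calls the threshold universal. Theorems 2 and 3 need no threshold. (4) Theorem 2 uses the price of one bit per level in $U$ and makes no claim about other up-codes.

## 7 CONCLUSION

Once $L$ is written as a sum over nodes, the collapse condition can be read off. That condition and $\log e>1$ rule out the flat tree on every simple graph with at least 750 edges. Randomness is used only to handle other topology costs, and there one greedy pass is enough.

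## A PROOFS

*Proof of Theorem 1.* In (2), the collapse deletes the term of $a$ and adds $g_c\log(V_p/V_a)$ to the term of each child $c$ of $a$. The net coefficient of $\log(V_p/V_a)$ is $\sum_cg_c-g_a$, which is $2E_{\rm int}(a)$ by (1). □

*Proof of Corollary 1.* Collapsing both blocks gives (4) and its version for $L$. In the loopless case $\mathrm{vol}=2m$, $V_1=m+D$ and $V_2=m-D$. Using $\ln(1+x)\le x$, the right side of (4) is

$$-2S+2E_1\log\Big(1+\frac Dm\Big)+2E_2\log\Big(1-\frac Dm\Big)\le-2S+\frac{2D^2}{m\ln2}\le-2S+3|D|,$$

since $|D|\le m$. Equality holds throughout if $D=0$. □

*Proof of Theorem 2.* At most 19 vertices have degree above $\mathrm{vol}/20$, and they span at most $\binom{19}2=171$ edges. The other vertices therefore have volume at least $m-171\ge m/10=\mathrm{vol}/20$. Collect them one at a time, isolated vertices first, until their volume first reaches $\mathrm{vol}/20$. The collected set has volume $r\cdot\mathrm{vol}$ with $1/20\le r\le1/10$.

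Let $B$ be its complement, and let $T$ have $B$ as its only non-root internal node. Then $g_B\le r\cdot\mathrm{vol}$ and $2E_{\rm int}(B)=V_B-g_B\ge(1-2r)\,\mathrm{vol}$. By (3) and $-\ln(1-r)\ge r$,

$$K(T_{\rm flat})-K(T)=2E_{\rm int}(B)\log\frac1{1-r}-g_B\ \ge\ \mathrm{vol}\cdot\Big(\frac{r(1-2r)}{\ln2}-r\Big).$$

The last factor is concave in $r$ and exceeds $0.0149>1/70$ at both $r=1/20$ and $r=1/10$. So $K$ falls by at least $m/35$, while $C$ rises by $\ell(|B|)\le\ell(\min\{n,2m\})$.

Finally, $\ell(2m)=21<m/35$ for $750\le m<1024$. For $2^j\le m<2^{j+1}$ with $j\ge10$, we have $\ell(2m)=2j+3<2^j/35$. □

*Proof of Theorem 3.* Put $q=d/n$. We grow two blocks from empty and track $S$ and $D$ on the vertices placed so far. At step $t=0,\dots,\lfloor n/2\rfloor-1$, each block has $t$ vertices. Take the next two vertices $u,v$ in a fixed order. Let $X_i$ and $Y_i$ count the neighbours of $u$ and of $v$ in $B_i$, and set

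$$Z_t=X_1+Y_2-X_2-Y_1.$$

If $Z_t\ge0$, put $u$ in $B_1$ and $v$ in $B_2$. Otherwise do the opposite. This adds $|Z_t|-\mathbf 1\{uv\text{ is an edge}\}$ to $S$, and it adds

$$W_t=\begin{cases}X_1-Y_2,&Z_t\ge0,\\ Y_1-X_2,&Z_t<0\end{cases}$$

to $D$.

Each step examines only new vertex pairs. Given the past, the four counts and the edge indicator are thus independent, with laws $\mathrm{Bin}(t,q)$ and $\mathrm{Bernoulli}(q)$. These laws do not depend on the past, so the increments at different steps are independent. Their variances are bounded in terms of $d$. By Chebyshev's inequality, w.h.p. $S$ and $D$ end within $n^{2/3}$ of their means.

Exchanging $X_1\leftrightarrow Y_2$ and $X_2\leftrightarrow Y_1$ preserves the joint law, fixes $Z_t$ and negates $W_t$. Hence $\mathbb ED=0$.

The variable $Z_t$ is a sum of $2t$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\nu_t=4tq(1-q)\le2d$, and expanding the fourth power gives $\mathbb EZ_t^4\le\nu_t+3\nu_t^2\le\nu_t(1+6d)$. Hölder's inequality $(\mathbb EZ_t^2)^3\le(\mathbb E|Z_t|)^2\,\mathbb EZ_t^4$ then gives $\mathbb E|Z_t|\ge\nu_t/\sqrt{1+6d}$. Summing over $t$,

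$$\mathbb ES\ \ge\ \frac{\sum_t4tq(1-q)}{\sqrt{1+6d}}-\frac d2\ =\ \frac{nd}{2\sqrt{1+6d}}-O(1).$$

If $n$ is odd, put the last vertex in $B_1$. This changes $S$ and $D$ by at most its degree, which is at most $n^{2/3}$ w.h.p. by Markov's inequality. Thus w.h.p.

$$2S-3|D|\ \ge\ \frac{nd}{\sqrt{1+6d}}-O(n^{2/3})\ >\ \theta n.$$

The two bounds follow from $\mathrm{cut}=(m-S)/2$ and (5). Adding $C'(T_2)-C'(T_{\rm flat})\le\theta n$ leaves $T_2$ strictly better than $T_{\rm flat}$. □

## B THE QUOTED BISECTION CONSTANT

Nothing above depends on this appendix, and its result is not new. For an array $x=(x_{uv})_{u<v}$ and $\sigma\in\{\pm1\}^n$, write $Q_x(\sigma)=\sum_{u<v}x_{uv}\sigma_u\sigma_v$. Let $J$ have independent standard Gaussian entries. The Parisi constant is the ground-state energy

$$\mathrm P^*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_\sigma Q_J(\sigma).$$

This limit exists and equals Parisi's variational value, numerically about $0.7632$ (Talagrand, 2006; see equation (1.7) in the arXiv version of Dembo et al., 2017). We use that deep fact only to identify the constant and do not reprove it.

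**Proposition 1 (Dembo, Montanari and Sen).** *Fix $0<c<\mathrm P^*/2$ and $d\ge(\mathrm P^*/2-c)^{-6}$. W.h.p. $G(n,d/n)$ has a bisection with $\mathrm{cut}\le m/2-cn\sqrt d$.*

*Proof.* Let $\Omega=\{\sigma:|\sum_u\sigma_u|\le1\}$ and $M(x)=\max_{\Omega}Q_x$. For the adjacency array $A$, the minimum bisection cuts $(m-M(A))/2$ edges. Put $q=d/n$.

*Balance.* Let $\sigma^*$ maximize $Q_J$ over all sign vectors, and let $\tau$ be an independent uniform sign vector. Flip a uniformly chosen set of $\lfloor|\sum_u\tau_u|/2\rfloor$ majority coordinates of $\tau$ to get $\tau'\in\Omega$. Each coordinate is flipped with probability at most $1/(2\sqrt n)$. By symmetry, $\rho=\mathbb E[\tau_u\tau'_u\tau_v\tau'_v]$ is the same for all pairs, and $\rho\ge1-2/\sqrt n$.

The vector $(\sigma^*_u\tau_u)_u$ is uniform and independent of $J$, so $J'_{uv}=J_{uv}\sigma_u^*\sigma_v^*\tau_u\tau_v$ has the law of $J$. Therefore

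$$\mathbb EM(J)\ge\mathbb EQ_{J'}(\tau')=\rho\,\mathbb EQ_J(\sigma^*)=(\mathrm P^*-o(1))\,n^{3/2}.$$

*Replacement.* For $\beta>0$ let $F(x)=\beta^{-1}\ln\sum_{\sigma\in\Omega}e^{\beta Q_x(\sigma)}$, so that $M\le F\le M+n/\beta$. The third derivative of $F$ in one entry is $\beta^2$ times the third central moment of a $\pm1$ variable, so its absolute value is at most $2\beta^2$.

Replace the entries $A_{uv}-q$ by $\sqrt{q(1-q)}\,J_{uv}$ one at a time, with $J$ independent of $A$. The first two moments agree, and the third absolute moments are at most $q$ and $2q$. By Taylor's theorem, each replacement changes $\mathbb EF$ by at most $\beta^2q$. Subtracting $q$ from every entry changes $Q_A$ by at most $d/2$ on $\Omega$. Taking $\beta=d^{-1/3}$,

$$\mathbb EM(A)\ge\sqrt{q(1-q)}\,\mathbb EM(J)-\frac n\beta-\frac{\beta^2nd}2-\frac d2\ \ge\ \Big(\mathrm P^*\sqrt d-\tfrac32d^{1/3}-o(1)\Big)n.$$

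*Concentration.* Resampling one entry of $A$ changes $M(A)$ by at most one, and does so with probability at most $2q$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes, so $\operatorname{Var}M(A)\le nd/2$. Hence w.h.p. $M(A)\ge(\mathrm P^*\sqrt d-2d^{1/3})\,n$, which gives

$$\mathrm{cut}\le\frac m2-\Big(\frac{\mathrm P^*}2-d^{-1/6}\Big)n\sqrt d\le\frac m2-cn\sqrt d.\qquad\square$$
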